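# An Accelerated Bregman Splitting Algorithm for Composite Optimization with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean composite optimization, a proximable term never obstructs acceleration. We show that it can do so under relative smoothness, and we identify a broad class of terms for which it does not. Consider the minimization of $f+g$ over the simplex of $\mathbb R^n$, where $f$ is $L$-smooth relative to the Shannon entropy and $g$ is accessed through its entropic proximal mapping. For general $g$, the classical rate $L\log n/k$ is optimal for deterministic methods up to an absolute constant, even when $f$ is an explicitly known Kullback–Leibler divergence. Suppose instead that $g$ has the gross substitutes property and that $f$ satisfies an order-preserving form of relative smoothness. Then accuracy $\varepsilon$ is reached with $\sqrt{L/\varepsilon}$ oracle calls, up to a factor polylogarithmic in $nL/\varepsilon$, and this exponent is optimal. The result extends to saddle point problems with a bilinear coupling. It gives $\tilde O(\varepsilon^{-1/2})$ iteration bounds for regression over polymatroids, for Wasserstein proximal steps with an arbitrary ground cost, and for linear Fisher markets with arbitrary valuations and budgets.

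**Key words.** Bregman divergence; relative smoothness; acceleration; primal-dual splitting; gross substitutes; oracle complexity; Fisher markets.

**AMS subject classifications.** 65K05, 90C25, 90C60.

## 1 Introduction

### 1.1 Problem Statement and Algorithm

We consider the saddle point problem
$$
\min_{x\in\mathbb R^n_+}\ \max_{\mu\in\mathcal X_d}\ f(x)+g(x)+\langle Tx,\mu\rangle-l^*(\mu), \tag{P.D.}
$$
where $T$ is linear. The main difficulty is already present in the uncoupled case
$$
F^\star=\min_{x\in\mathbb R^n_+}F(x),\qquad F=f+g, \tag{P}
$$
to which we reduce (P.D.) in Section 4.2. Let $\Sigma^n$ be the probability simplex, with $n\ge2$. The following hypotheses, called **(H)**, hold throughout.

- **(H1)** $f$ is convex and continuous on $\mathbb R^n_+$, and differentiable on $\mathbb R^n_{++}$.
- **(H2)** $g$ is proper, convex and lower semicontinuous, and $\operatorname{dom}g\subset\Sigma^n$.

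**Definition 1.1.** The entropy $K(x)=\sum_j(x_j\log x_j-x_j)$ has the Bregman divergence
$$
D(x,p)=\sum_j\big(x_j\log(x_j/p_j)-x_j+p_j\big),\qquad x\ge0,\ p>0 .
$$
The $D$-prox of $g$ with step $\lambda>0$ is $\operatorname{prox}_{\lambda g}(p)=\operatorname{argmin}_u\{\lambda g(u)+D(u,p)\}$.

The minimizer exists and is unique. After a normalization of $f$ and $g$ described in Section 3.2, our method works on the envelope
$$
\Psi(p)=\max_{x\ge0}\{f(x)-D(x,p)\}+\min_u\{g(u)+D(u,p)\},\qquad p\in\mathbb R^n_{++}. \tag{1}
$$
It uses an approximation $\widehat\nabla\Psi$ of the gradient, computed from $\nabla f$ and one $D$-prox. It also uses a subroutine $\operatorname{Lift}(p,\Delta)$, given in Algorithm 2. This subroutine raises the coordinates of $p$, without increasing $\Psi$, until every partial derivative is at least $-\Delta/2$. Products, quotients and exponentials of vectors are taken coordinatewise.

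> **Algorithm 1: Accelerated Bregman splitting**, with parameter $\theta\in(0,1/100]$.
>
> Set $z_0=\mathbf 1/n$ and $\Lambda_k=(1-\theta)^{-k}$. Let $i_0$ be the least integer with $6\theta\,2^{i_0}\ge n$.
>
> Obtain $p_0$ from $\mathbf 1/n$ by applying $\operatorname{Lift}(\cdot,6\theta\,2^i)$ for $i=i_0,\dots,1$.
>
> For $k=0,1,\dots$, as long as $\Lambda_{k+1}\le 1/(200\theta^2)$:
> $$
> \begin{aligned}
> y_k&=\big((1-\theta)p_k+2\theta z_k\big)/(1+\theta),\\
> z_{k+1}&=z_k\exp\big(-\theta\Lambda_{k+1}\widehat\nabla\Psi(y_k)\big),\\
> q_k&=(1-\theta)p_k+\theta z_{k+1},\\
> p_{k+1}&=\operatorname{Lift}(q_k,12\theta).
> \end{aligned}
> $$
> Return $\operatorname{prox}_g(p_{\bar k})$, where $p_{\bar k}$ is the last iterate.

### 1.2 Contribution and Prior Work

Relative smoothness first appeared in the study of Fisher markets [8] and was developed in [5, 20]. For (P) it gives the rate $L\log n/k$. Silveti-Falls, Molinari and Fadili [28] brought it into the primal-dual framework of [9]. They proved an ergodic $O(1/k)$ rate, and applied it to Kullback–Leibler regression on the simplex and to Wasserstein variational problems. Under Lipschitz smoothness, the contribution of $f$ can be improved to $L/k^2$ for every proximable $g$ [7, 12]. We ask whether this remains true for the composite problems of [28].

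Acceleration is impossible for black-box relatively smooth functions. This was shown in [14] for a specially constructed entropy. Aguirre and Ostrovskii [1] then proved an $\Omega(L/k)$ bound for the Shannon entropy, which leaves a gap of $\log n$. Both constructions hide the difficulty in $f$, so neither applies when $f$ is a known regression loss. Accelerated rates are available under triangle scaling [16] or under other conditions on the geometry [26, 30]. These conditions do not give a worst-case bound for Kullback–Leibler regression; see the discussion in [25].

We prove two complementary results.

- **A proximal term alone can prevent acceleration** (Theorem 4.4). For one explicit function $f(x)=D(Ax,b)$ with $L=1$, every deterministic method making $k$ calls to the $D$-prox has error at least $\log n/(8(k+1))$ for some $g$. The dimension need only be polynomial in $k$. This matches the upper bound, including the logarithm.
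- **Gross substitutes restore acceleration** (Theorems 4.1 and 4.2). Suppose that raising one input of the $D$-prox never raises a different output, and that $f$ satisfies the order condition (A1) below. Then (P) is solved with $\tilde O(\sqrt{L/\varepsilon})$ oracle calls. Problem (P.D.) is solved with $\tilde O(\sqrt{L/\varepsilon}+\|T\|\sqrt\Omega/\varepsilon)$ calls, where $\Omega$ is the Bregman radius of the dual domain. No strong convexity, Hessian stability or bound on $g$ is required.

The proof has three ingredients. First, the envelope (1) is convex, and under our assumptions its gradient preserves order. Second, for such functions a doubled extrapolation gives an accelerated energy estimate, provided that no coordinate of $z_k$ more than doubles in one step. Third, Lift enforces this last condition at polylogarithmic cost.

Several ideas are borrowed. The function (1) is the Bregman forward-backward envelope [2], written in terms of the forward point. Its first half is the transform used in [19], and its second half is studied in [6]. The three-sequence scheme is a variant of those in [4, 23]. Monotonicity of gradients and multiplicative growth are classical tools for positive linear programs [21]. Nonnegative data have been exploited by accelerated coordinate methods in [3, 13]. The substitutes condition comes from economics [18] and discrete convex analysis [22].

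Our results concern deterministic oracles, so the stochastic errors allowed in [28] are not covered. The logarithmic factors in the upper bound are large, and we make no claim about practical speed.

### 1.3 Paper Organization

Section 2 fixes notation and proves three elementary lemmas. Section 3 states the assumptions, gives examples, and establishes the estimations for the envelope and for Lift. Section 4 proves the upper and lower bounds. Section 5 treats the applications.

## 2 Notations and preliminary facts

### 2.1 Basic notation

Inequalities between vectors hold coordinatewise. For $x\ge0$ we write $|x|=\sum_jx_j$ and call it the mass of $x$. For an index set $Q$ we write $x(Q)=\sum_{j\in Q}x_j$. The canonical basis is $(e_j)$, and $\iota_C$ is the indicator function of $C$. A map $\Gamma$ is *isotone* if $x\le y$ implies $\Gamma(x)\le\Gamma(y)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of the logarithm specified in Section 4.

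### 2.2 Bregman divergence notation

The divergence $D$ is nonnegative and jointly convex. We use the three-point identity
$$
D(x,p)=D(x,q)+D(q,p)+\langle\log(q/p),x-q\rangle \tag{2}
$$
and the two bounds
$$
D(x,p)\ge \tfrac12|p|-|x|\log2,\qquad\quad D(x,p)\ge\sum_j\frac{(x_j-p_j)^2}{4p_j}\quad\text{if }x\le2p. \tag{3}
$$
The first is the inequality $D(x,p/2)\ge0$. The second follows from Taylor's formula.

### 2.3 Preliminaries on isotone gradients

A symmetric matrix is *doubly nonnegative* if it is positive semidefinite and has nonnegative entries. For such a matrix, $\|d\|_H^2=\langle d,Hd\rangle$.

**Lemma 2.1.** Let $\psi$ be convex and differentiable on $\mathbb R^n_{++}$, with isotone gradient, and let $y,q>0$. Suppose that $\nabla\psi(v+ty)\le\nabla\psi(v)+ct\mathbf 1$ for all $t\ge0$ and all $v$ in a neighborhood of $[y,q]$. Then there is a doubly nonnegative $H$ with $Hy\le c\mathbf 1$ and $\nabla\psi(q)-\nabla\psi(y)=H(q-y)$.

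*Proof.* Mollifications of $\psi$ satisfy the same hypotheses near the segment. The average of their Hessian over the segment is therefore doubly nonnegative and satisfies $Hy\le c\mathbf 1$. In particular $0\le H_{ij}\le c/y_j$. Since $\nabla\psi$ is continuous, any limit point of these matrices has the required properties. ∎

**Lemma 2.2.** Let $H$ be doubly nonnegative with $Hy\le c\mathbf 1$. If $z>0$ and $-z\le d\le z$, then
$$
\|d\|_H^2-\|z-y\|_H^2\le2c\sum_j d_j^2/z_j .
$$

*Proof.* Let $s_j\in[0,1]$ be the absolute value of $d_j/z_j$, and put $w=s^2z$ and $A=\|sz\|_H$. The entries of $H$ are nonnegative, so $\|d\|_H\le A$ and $\|w\|_H\le A$. Using $2s_is_j\le s_i^2+s_j^2$ and the Cauchy–Schwarz inequality,
$$
A^2\le\langle w,Hz\rangle=\langle w,Hy\rangle+\langle w,H(z-y)\rangle\le c|w|+\tfrac12A^2+\tfrac12\|z-y\|_H^2 .
$$
Since $|w|=\sum_jd_j^2/z_j$, the claim follows. ∎

**Lemma 2.3.** Let $\alpha_0>0$ and $\alpha_r=\alpha_0+\dots+\alpha_{r-1}$ for $1\le r\le J$. Let $b_0\ge\dots\ge b_J\ge0$ with $\alpha_0b_0\le1$. Let $\hat b_r\ge b_r$, and put $S_r=\sum_{r'<r}\alpha_{r'}\hat b_{r'}$. Then
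$$
\sum_{r=0}^J\alpha_rb_re^{-S_r}\le4\big(1-e^{-S_{J+1}}\big).
$$

*Proof.* The hypotheses give $\alpha_rb_r\le1+S_r$. Hence $e^{-S_r}\le e^{(1-t)/2}$ for $t\in[S_r,S_r+\alpha_rb_r]$. These intervals lie in $[0,S_{J+1}]$ and have disjoint interiors. The sum is thus at most $2\sqrt e\,(1-e^{-S_{J+1}/2})$, which implies the claim. ∎

## 3 Main assumptions and estimations

### 3.1 Main assumptions

- **(A1)** There is $L>0$ such that, for all $x,y>0$ and $t\ge1$,
$$
x\le ty\quad\Longrightarrow\quad\nabla f(x)\le\nabla f(y)+(L\log t)\mathbf 1 .
$$
- **(A2)** *(Gross substitutes.)* For every $\lambda>0$ and $i\ne j$, the $i$-th coordinate of $\operatorname{prox}_{\lambda g}(p)$ is nonincreasing in $p_j$.
- **(A3)** *(Only for (P.D.).)* The normed space $\mathcal X_d$ is finite-dimensional, and $l^*$ is proper, convex and lower semicontinuous. A dual entropy is continuous and $1$-strongly convex on the closure of $\operatorname{dom}l^*$, and differentiable at a point $\mu_0\in\operatorname{dom}l^*$. Its divergence satisfies $D_d(\mu,\mu_0)\le\Omega$ on $\operatorname{dom}l^*$, for some $\Omega>0$.

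We write $\|T\|$ for the operator norm from $\ell^1$ to $\mathcal X_d^*$.

**Remark 3.1 (A1).** Assumption (A1) implies that $LK-f$ is convex, which is the relative smoothness used in [5, 20, 28]. Indeed, it gives
$$
\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|\log x-\log y\|_\infty, \tag{4}
$$
so $\nabla f$ is locally Lipschitz. At almost every $x$, the Hessian $H$ has nonnegative entries and satisfies $Hx\le L\mathbf 1$. Therefore
$$
\langle d,Hd\rangle\le\sum_{i,j}H_{ij}x_ix_j(d_i/x_i)^2\le L\sum_id_i^2/x_i .
$$

**Example 3.2.** Assumption (A1) is preserved under sums, with the constants added. It holds in the following cases.

(a) Let $f(x)=\sum_ih_i((Ax)_i)$, where $A\ge0$ has no zero row and $0\le sh_i''(s)\le1$ for $s>0$. Then $L$ can be taken as the largest column sum of $A$. This includes $f(x)=D(Ax,b)$.

(b) Let $f(x)=\operatorname{tr}(X\log X)$ with $X=\sum_jx_j\rho_j$, where the $\rho_j$ are density matrices with positive definite sum. Then $L=1$, by operator monotonicity of the logarithm.

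(c) Let $r$ be convex and differentiable on $\mathbb R^n$, with $\|\nabla r(x)-\nabla r(y)\|_\infty\le L_r\|x-y\|_1$. Put
$$
\tilde r(x)=|x|\,r(x/|x|)+4L_r|x|\log|x|,\qquad\tilde r(0)=0 .
$$
This function is convex, equals $r$ on $\Sigma^n$, and satisfies (A1) with constant $4L_r$. To see this, note that $\nabla\tilde r(tx)=\nabla\tilde r(x)+(4L_r\log t)\mathbf 1$. If $r$ is $C^2$ and $\hat x=x/|x|$, then
$$
|x|\,\partial_{ij}\tilde r(x)=\langle e_i-\hat x,\nabla^2r(\hat x)(e_j-\hat x)\rangle+4L_r\ge0 .
$$
So $\nabla\tilde r$ is isotone. The general case follows by mollifying $r$.

**Lemma 3.3 (A2).** Let $g=g_0+\sum_j\psi_j(x_j)$, where $g_0$ satisfies (H2) and each $\psi_j$ is convex and continuous on $[0,1]$. Suppose that $g_0^*$ is submodular, that is,
$$
g_0^*(v\vee w)+g_0^*(v\wedge w)\le g_0^*(v)+g_0^*(w)\quad\text{for all }v,w .
$$
Then (A2) holds.

*Proof.* Write $\lambda g+K=\lambda g_0+S$, with $S$ separable and $\operatorname{dom}S=[0,1]^n$. The function
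$$
\Phi(v)=\inf_w\{(\lambda g_0)^*(w)+S^*(v-w)\}
$$
is finite and convex, so it equals $(\lambda g+K)^*$. A convex function of $v_j-w_j$ is submodular in $(v_j,w_j)$. Partial minimization preserves submodularity [29], so $\Phi$ is submodular. By strict convexity of $K$, it is differentiable, and $\nabla\Phi(\log p)=\operatorname{prox}_{\lambda g}(p)$. Submodularity means that $\partial_i\Phi$ is nonincreasing in $v_j$ for $j\ne i$. ∎

The functions $g_0$ in this lemma are the M-convex functions of [22] with domain in the simplex. They include the indicator of the base polytope of any polymatroid of total rank one, whose conjugate is the Lovász extension of the rank function. Products of scaled simplices, capped simplices and normalized spanning tree polytopes are examples.

### 3.2 Main estimations

Assume (A1) and (A2), and fix $\theta\in(0,1/100]$. Put
$$
N=n^2/\theta^2,\quad J=\lceil2\log_2N\rceil,\quad M=L(1+\log_2N),\quad\eta=\theta^2/J,\quad\bar m=10(1+\log n).
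$$

**Normalization.** With $c=\nabla f(\mathbf 1/n)$, replace $f$ by $(f-\langle c,\cdot\rangle)/M$ and $g$ by $(g+\langle c,\cdot\rangle)/M$. The new $\operatorname{prox}_g(p)$ is the old $\operatorname{prox}_{g/M}(pe^{-c/M})$. It therefore costs one oracle call and still satisfies (A2). The new $f$ satisfies (A1) with constant $L'=1/(1+\log_2N)\le1/2$, and its gradient vanishes at $\mathbf 1/n$. Additive constants do not affect the algorithm, so we assume
$$
\min f=f(\mathbf 1/n)=0,\qquad\min g=0 .
$$
The envelope (1) and both algorithms refer to these normalized functions.

By (4), the map $\omega\mapsto\exp(\nabla f(\omega p))$ is an $L'$-contraction for the complete metric $\|\log\omega-\log\omega'\|_\infty$. Let $\omega(p)$ be its fixed point, and set
$$
u(p)=\operatorname{prox}_g(p),\qquad\chi(p)=u(p)/p,\qquad\mathcal B=[\theta^2/n,\,100n]^n .
$$

**Lemma 3.4.** The envelope has the following properties.

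1. $\Psi$ is convex and differentiable, with $\nabla\Psi=\omega-\chi$.
2. The maps $\omega$, $-\chi$ and $\nabla\Psi$ are isotone, and $\chi(tp)=\chi(p)/t$ for $t>0$. For $t\ge1$,
$$
\begin{aligned}
\nabla\Psi(tp)&\le\nabla\Psi(p)+(t-1)\big(\omega(p)+\chi(p)\big),\\
\nabla\Psi(p/t)&\ge\nabla\Psi(p)-(t-1)\big(\omega(p)+\chi(p)\big).
\end{aligned} \tag{5}
$$
3. For $p\in\mathcal B$ we have $\frac12\mathbf 1\le\omega(p)\le2\cdot\mathbf 1$. One $D$-prox and $O(J)$ gradients of $f$ produce a vector $\widehat\nabla\Psi(p)$ with
$$
\nabla\Psi(p)\le\widehat\nabla\Psi(p)\le\nabla\Psi(p)+\eta\mathbf 1 . \tag{6}
$$
4. For all $p>0$, $F(u(p))\le\Psi(p)$ and $\Psi(p)\ge\max\{0,|p|/2-\log2\}$. Moreover $\Psi(\mathbf 1/n)\le\log n$.
5. There is $p^\circ>0$ with $\Psi(p^\circ)\le F^\star+\theta^2$, $|p^\circ|\le e$ and $D(p^\circ,\mathbf 1/n)\le3\log n+1$.

*Proof.* Write $\Psi=G+E$ for the two terms of (1).

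(1) By Remark 3.1, $f-D(\cdot,p)$ is concave. Its gradient vanishes at $x(p)=\omega(p)p$, which is therefore a maximizer. Substituting $x=wp$ gives
$$
G(p)=\sup_{w\ge0}\big\{f(wp)-\langle w\log w-w+\mathbf 1,p\rangle\big\},
$$
a supremum of convex functions of $p$. The smooth function $f(x(p))-D(x(p),\cdot)$ touches $G$ from below at $p$, so $\omega(p)-\mathbf 1\in\partial G(p)$. This selection is continuous by (7) below, so $G$ is differentiable.

The function $E$ is convex because $D$ is jointly convex. The smooth function $g(u(p))+D(u(p),\cdot)$ touches it from above at $p$. Hence $E$ is differentiable, with $\nabla E=\mathbf 1-\chi$.

(2) Let $p\le tq$ with $t\ge1$, and let $s=\max\{1,\max_j\omega_j(p)/\omega_j(q)\}$. Then $\omega(p)p\le st\,\omega(q)q$, and (A1) gives $\log s\le L'\log(st)$. Since $L'/(1-L')=1/\log_2N$, we obtain
$$
p\le tq,\ \ t\ge1\quad\Longrightarrow\quad\omega(p)\le t^{1/\log_2N}\,\omega(q). \tag{7}
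$$
In particular $\omega$ is isotone and continuous.

The coordinate $\chi_i$ is nonincreasing in $p_j$ for $j\ne i$, by (A2). It is nonincreasing in $p_i$ because $E$ is convex. On the simplex, $D(\cdot,tp)-D(\cdot,p)$ is constant, so $u(tp)=u(p)$. The inequalities (5) now follow from (7) and $1/t\ge2-t$.

(3) We have $\omega(\mathbf 1/n)=\mathbf 1$, and $1/N\le np_j\le N$ on $\mathcal B$. So (7) gives the bounds on $\omega$. Started at $\mathbf 1$, the contraction approximates $\omega(p)$ within $\eta/2$ in $O(\log(1/\eta))=O(J)$ steps. Adding $(\eta/2)\mathbf 1-\chi(p)$ gives (6).

(4) Taking $x=u(p)$ in the definition of $G$ gives the first inequality. Taking $x=p$ gives $G\ge f\ge0$, and the second inequality follows from (3). Finally, $G(\mathbf 1/n)=0$, and $D(\cdot,\mathbf 1/n)\le\log n$ on the simplex.

(5) Let $x^\star$ minimize $F$. Put $\bar x=x^\star+\theta^2\mathbf 1/n$ and $p^\circ=\bar x\exp(-\nabla f(\bar x))$, so that $x(p^\circ)=\bar x$. Choose $u=x^\star$ in the definition of $E$ and apply (2):
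$$
\Psi(p^\circ)\le f(\bar x)+\langle\nabla f(\bar x),x^\star-\bar x\rangle+g(x^\star)+D(x^\star,\bar x)\le F^\star+\theta^2 .
$$
Since $\mathbf 1/n\le N\bar x$, assumption (A1) gives $p^\circ\le N^{L'}\bar x\le2\bar x$. Thus $|p^\circ|\le e$, and
$$
D(p^\circ,\mathbf 1/n)\le|p^\circ|\big(\log n+\log|p^\circ|-1\big)+1\le3\log n+1. \qquad∎
$$

Define the sublevel set
$$
\m S=\{p\ge\theta^2\mathbf 1/n:\ \Psi(p)\le5\log n+3\}.
$$
By Lemma 3.4(4), its points have mass at most $\bar m\le10n$.

We now describe Lift. It keeps a trial increment $\xi$ and updates it multiplicatively. After each cycle it adds to $p$ the part of the trial increment on which $\Psi$ is certified to decrease.

> **Algorithm 2: $\operatorname{Lift}(p,\Delta)$.**
>
> Put $\sigma=\Delta/(4J)$, $\kappa=1/(256J)$, $\tau=\kappa/\Delta$ and $R=\lceil\kappa^{-2}\log(3n)\rceil$.
>
> Put $\alpha_0=2^{-J}\tau$ and $\alpha_r=2^{r-1-J}\tau$ for $1\le r\le J$, so that $\sum_r\alpha_r=\tau$.
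>
> For each *phase* $i=0,\dots,J-1$, set $s=i\sigma$, $m=2^{-i}\bar m$ and $\xi=\kappa m\mathbf 1/n$. Then repeat the following *cycle* $R$ times.
>
> 1. Set $\xi^0=\xi$. For $r=0,\dots,J$, set $\xi^{r+1}=\xi^r\exp\big(-\alpha_r(\widehat\nabla\Psi(p+\xi^r)+\Delta\mathbf 1)\big)$.
> 2. Set $\xi^+=e^{\tau(\Delta-s)}\xi^{J+1}$. Let $w_j=\xi_j^{J+1}$ if $\xi_j^+>\xi_j$, and $w_j=0$ otherwise.
> 3. Replace $p$ by $p+w$ and $\xi$ by $\xi^+$.
>
> Return $p$.

**Lemma 3.5.** Let $p\in\mathcal S$ and $\Delta\ge\theta$, with $\nabla\Psi(p)\ge-\Delta\mathbf 1$. Algorithm 2 makes $O(J^5)$ calls to $\widehat\nabla\Psi$, all at points of $\mathcal B$. Its output $p'$ satisfies
$$
p'\ge p,\qquad\Psi(p')\le\Psi(p),\qquad\nabla\Psi(p')\ge-\tfrac12\Delta\mathbf 1 .
$$

*Proof.* The number of calls is $JR(J+1)=O(J^5)$. The base point only increases, so $\nabla\Psi\ge-\Delta\mathbf 1$ at every point considered.

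Call $\zeta\ge0$ an *$s$-increment at $p$* if
$$
\Psi(p+\zeta)\le\Psi(p)-s|\zeta| .
$$
We use three facts. Successive $s$-increments add up to an $s$-increment. By convexity, an $s$-increment remains one when multiplied by a number in $[0,1]$. By isotonicity of $\nabla\Psi$, an $s$-increment at $p$ is also one at every smaller positive point.

We claim that at the start of the phase with parameters $(s,m)$, every $s$-increment has mass at most $m$. This holds in the first phase, because a $0$-increment stays in $\mathcal S$. Assume it holds for a given phase. We show that at its end, every $(s+\sigma)$-increment has mass at most $m/2$.

*Step 1: each $w$ is an $s$-increment, and $|\xi|\le3\kappa m$ throughout the phase.* We argue by induction over the cycles. At the start of a cycle, $p\in\mathcal S$ and $|\xi|\le\bar m$. Every point between $p$ and $p+\xi$ therefore lies in $\mathcal B$. By (6), the vectors $\xi^r$ are nonincreasing in $r$, and all queries of the cycle lie in $\mathcal B$.

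If $\xi_j^+>\xi_j$, then the $j$-th coordinate of $\widehat\nabla\Psi(p+\xi^r)$ is less than $-s$ for some $r$. Since $w\le\xi^r$, isotonicity and (6) give $\partial_j\Psi(p+w)<-s$. Hence
$$
\Psi(p+w)-\Psi(p)\le\langle\nabla\Psi(p+w),w\rangle\le-s|w| .
$$
The sum of the vectors $w$ produced so far in the phase is thus an $s$-increment at its starting point, and has mass at most $m$. Also $\xi^+-\xi\le(e^\kappa-1)w\le2\kappa w$. Summing over cycles gives $|\xi^+|\le\kappa m+2\kappa m$.

*Step 2: no large increment remains.* Suppose there is an $(s+\sigma)$-increment $\zeta$ at the end of the phase with $|\zeta|=m/2$. It is then an $(s+\sigma)$-increment at every base point $p$ of the phase. In a given cycle, put $b_r=\nabla\Psi(p+\xi^r)+\Delta\mathbf 1\ge0$. By convexity,
$$
\langle\nabla\Psi(p+\xi^r),\zeta-\xi^r\rangle\le\Psi(p+\zeta)-\Psi(p+\xi^r)\le-(s+\sigma)|\zeta|+\Delta|\xi^r| .
$$
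Equivalently,
$$
\langle b_r,\zeta\rangle\le(\Delta-s-\sigma)|\zeta|+\langle b_r,\xi^r\rangle . \tag{8}
$$
The vectors $b_r$ are nonincreasing in $r$, and each coordinate of $\alpha_0b_0$ is at most $2^{-J}(2+\Delta)/\Delta\le1$. Lemma 2.3, applied to each coordinate, gives
$$
\sum_r\alpha_r\langle b_r,\xi^r\rangle\le4\big(|\xi|-|\xi^{J+1}|\big).
$$
Moreover $|\xi^{J+1}|\ge(1-\kappa)|\xi^+|\ge|\xi^+|-3\kappa^2m$. We combine these bounds with (6) and (8), using $\eta\le\sigma/2$ and $\tau\sigma=64\kappa^2$:
$$
\begin{aligned}
\langle\zeta,\log(\xi^+/\xi)\rangle
&\ge\tau(\sigma-\eta)|\zeta|-\sum_r\alpha_r\langle b_r,\xi^r\rangle\\
&\ge16\kappa^2m-12\kappa^2m-4\big(|\xi|-|\xi^+|\big).
\end{aligned}
$$
Now sum over the $R$ cycles. Each coordinate of $\xi$ starts at $\kappa m/n$ and ends at most at $3\kappa m$. Therefore
$$
\tfrac12m\log(3n)\ge4R\kappa^2m-4\kappa m\ge4m\log(3n)-4\kappa m,
$$
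a contradiction. This proves the claim.

*Step 3: the gradient bound.* After the last phase, every $(\Delta/4)$-increment at $p'$ has mass at most
$$
2^{-J}\bar m\le10\theta^4/n^3<\theta^3/(20n).
$$
Suppose that $\partial_j\Psi(p')<-\Delta/2$, and let $t=\Delta/(4(4+\Delta))\ge\theta/20$. At $p'$ we have $\omega+\chi=2\omega-\nabla\Psi\le(4+\Delta)\mathbf 1$. By (5) and isotonicity, $\partial_j\Psi\le-\Delta/4$ on the segment from $p'$ to $p'+tp'_je_j$. So $tp'_je_j$ is a $(\Delta/4)$-increment of mass at least $\theta^3/(20n)$, which is impossible. ∎

## 4 Convergence Analysis

### 4.1 Accelerated Convergence

**Theorem 4.1.** Assume (H), (A1) and (A2). Let $0<\varepsilon\le L$ and $\ell=\log(2nL/\varepsilon)$. With $\theta=10^{-3}\ell^{-1}\sqrt{\varepsilon/L}$, Algorithm 1 returns a point $\hat x\in\operatorname{dom}g$ with $F(\hat x)-F^\star\le\varepsilon$. It uses
$$
O\big(\ell^7\sqrt{L/\varepsilon}\big)\ \text{calls to the $D$-prox of $g$}\qquad\text{and}\qquad O\big(\ell^8\sqrt{L/\varepsilon}\big)\ \text{gradients of $f$},
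$$
with $O(n)$ coordinatewise operations per call.

*Proof.* We work with the normalized functions and the point $p^\circ$ of Lemma 3.4(5). Define
$$
\mathcal E_k(p,z)=\Lambda_k\big(\Psi(p)-\Psi(p^\circ)\big)+D(p^\circ,z).
$$
We first note that, for $k\le\bar k$,
$$
\mathcal E_k(p,z)\le4\log n+2\quad\Longrightarrow\quad\Psi(p)\le5\log n+3\ \text{ and }\ |z|\le\bar m. \tag{9}
$$
The first conclusion uses $\Psi(p^\circ)\le F^\star+\theta^2\le\log n+1$. For the second, $\Psi(p)\ge F^\star$ and $\Lambda_k\theta^2\le1$ give $D(p^\circ,z)\le4\log n+3$, and (3) applies.

We prove by induction that, for $k\le\bar k$,
$$
\begin{gathered}
\nabla\Psi(p_k)\ge-6\theta\mathbf 1,\qquad p_k\ge\theta z_k,\qquad p_k\ge\mathbf 1/(n\Lambda_k),\\
\mathcal E_k(p_k,z_k)\le4\log n+1+3\eta\Lambda_k .
\end{gathered} \tag{10}
$$
Note that $3\eta\Lambda_k\le1$. Since $\mathbf 1/n\in\mathcal S$ and $\nabla\Psi(\mathbf 1/n)\ge-n\mathbf 1$, the case $k=0$ follows from Lemmas 3.4 and 3.5.

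Assume (10) for some $k<\bar k$. Drop the index $k$, and write
$$
z^+=z_{k+1},\qquad d=z^+-z,\qquad a=\theta\Lambda_{k+1}=\Lambda_{k+1}-\Lambda_k .
$$
The stopping rule gives $a\theta\le1/200$.

*Step 1: growth of $z$.* By (9) and (10), the points $p$ and $y$ lie in $\mathcal B$. Thus $\omega(p)\le2\cdot\mathbf 1$ and $\chi(p)\le3\cdot\mathbf 1$. We have $y\ge\frac{1-\theta}{1+\theta}p$ and $q\ge(1-\theta)p$, so (5) yields
$$
\nabla\Psi(y)\ge-17\theta\mathbf 1,\qquad\nabla\Psi(q)\ge-12\theta\mathbf 1 . \tag{11}
$$
By (6), $0<z^+\le e^{17/200}z\le2z$.

*Step 2: the curvature term.* The segment $[y,q]$ lies in the interior of $\mathcal B$. Every $v$ close enough to it satisfies $v\ge\frac34p$, and hence $\omega(v)+\chi(v)\le6\cdot\mathbf 1$. Also $y\le p+2\theta z\le3p\le4v$. By (5),
$$
\nabla\Psi(v+ty)\le\nabla\Psi((1+4t)v)\le\nabla\Psi(v)+24t\mathbf 1 .
$$
Let $H$ be given by Lemma 2.1, with $c=24$. The definitions of $y$ and $q$ give
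$$
q-y=\theta\big(d-(z-y)\big),\qquad z^+-y=d+(z-y).
$$
Lemma 2.2 and (3) now show that
$$
\begin{aligned}
a\langle\nabla\Psi(q)-\nabla\Psi(y),z^+-y\rangle&=a\theta\big(\|d\|_H^2-\|z-y\|_H^2\big)\\
&\le192\,a\theta\,D(z^+,z)\le D(z^+,z).
\end{aligned} \tag{12}
$$

*Step 3: the energy.* Apply the gradient inequality at $q$ to the points $p$ and $y$, with weights $\Lambda_k$ and $a$. Since $\Lambda_{k+1}q=\Lambda_kp+az^+$, this gives
$$
\Lambda_{k+1}\Psi(q)-\Lambda_k\Psi(p)\le a\Psi(y)+a\langle\nabla\Psi(q),z^+-y\rangle .
$$
By the gradient inequality at $y$ and by (12), the right side is at most
$$
a\Psi(p^\circ)+a\langle\nabla\Psi(y),z^+-p^\circ\rangle+D(z^+,z).
$$
Finally, (6) and (2) give
$$
\begin{aligned}
a\langle\nabla\Psi(y),z^+-p^\circ\rangle&\le a\langle\widehat\nabla\Psi(y),z^+-p^\circ\rangle+3a\eta\\
&=D(p^\circ,z)-D(p^\circ,z^+)-D(z^+,z)+3a\eta .
\end{aligned}
$$
Hence $\mathcal E_{k+1}(q,z^+)\le\mathcal E_k(p,z)+3a\eta$.

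We also have $q\ge\theta z^+$ and $q\ge\mathbf 1/(n\Lambda_{k+1})$. By (9), $q\in\mathcal S$. By (11), Lemma 3.5 applies with $\Delta=12\theta$, and it yields (10) at index $k+1$.

*Conclusion.* At termination, $\Lambda_{\bar k}\ge(1-\theta)/(200\theta^2)$. Lemma 3.4(4) and (10) give
$$
F(u(p_{\bar k}))-F^\star\le\theta^2+\frac{4\log n+2}{\Lambda_{\bar k}}\le1500\,\theta^2\log n .
$$
In the original units the error is at most $1500\,L\theta^2(1+\log_2N)\log n$. For our choice of $\theta$ we have $1+\log_2N\le30\ell$, so this is at most $\varepsilon$, and $J=O(\ell)$. There are $O(J/\theta)$ calls to Lift. Lemmas 3.5 and 3.4(3) give the stated counts. ∎

### 4.2 The Saddle Point Problem

**Theorem 4.2.** Assume (H) and (A1)–(A3), and let $0<\varepsilon\le L$. Put
$$
L_\varepsilon=L+8\|T\|^2\Omega/\varepsilon,\qquad\ell=\log(2nL_\varepsilon/\varepsilon).
$$
An $\varepsilon$-minimizer of the primal objective $f+g+l\circ T$ of (P.D.) can be computed with
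$$
O\Big(\ell^8\Big(\sqrt{L/\varepsilon}+\|T\|\sqrt\Omega/\varepsilon\Big)\Big)
$$
evaluations of $\nabla f$, $T$, $T^*$, $l^*$, $D_d$, and the Bregman proximal mappings of $g$ and $l^*$.

*Proof.* We use Nesterov's smoothing [23]. Let $\nu=\varepsilon/(2\Omega)$ and
$$
r(x)=\max_\mu\{\langle Tx,\mu\rangle-l^*(\mu)-\nu D_d(\mu,\mu_0)\}.
$$
Then $r\le l\circ T\le r+\varepsilon/2$. By strong concavity in $\mu$, the gradient of $r$ is $(\|T\|^2/\nu)$-Lipschitz from $\ell^1$ to $\ell^\infty$. One dual proximal step gives the maximizer, and hence $r(x)$ and $\nabla r(x)$.

By Example 3.2(c), $f+\tilde r$ satisfies (A1) with constant $L_\varepsilon$, and it equals $f+r$ on $\operatorname{dom}g$. Apply Theorem 4.1 with accuracy $\varepsilon/2$. ∎

**Remark 4.3.** The exponent $1/2$ in Theorem 4.1 is optimal. Guzmán and Nemirovski [15] consider convex functions on the unit $\ell^1$ ball whose gradient is $L$-Lipschitz from $\ell^1$ to $\ell^\infty$. They show that deterministic $k$-step first order methods have worst-case error of order at least $L/k^2$, up to a logarithmic factor, once the dimension exceeds a constant multiple of $k$. The ball is the image of $\Sigma^{2n}$ under $(x,x')\mapsto x-x'$. Example 3.2(c) therefore transfers this bound to our class, with $g=\iota_{\Sigma^{2n}}$.

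### 4.3 A Lower Bound without Gross Substitutes

A *deterministic $k$-step method* knows $f$ completely. It chooses $k$ pairs $(\lambda,p)$ adaptively, with $\lambda>0$ and $p>0$, and receives $\operatorname{prox}_{\lambda g}(p)$ for each. It then outputs a point $\hat x\in\Sigma^n$. Linear terms in a proximal step can be absorbed in $p$, so they are allowed as well.

**Theorem 4.4.** Let $k\ge1$ and $n\ge(3k+3)^8$. There is a function $f(x)=D(Ax,b)$, with $A$ a coordinate projection and hence $L=1$, that has the following property. For every deterministic $k$-step method, there is a polytope $C\subset\Sigma^n$ such that, with $g=\iota_C$,
$$
F(x)-F^\star\ge\frac{\log n}{8(k+1)}\qquad\text{whenever }\ \|x-\hat x\|_1\le\frac1{8(k+1)} .
$$

The Bregman forward-backward method attains $\log n/k$ on these problems [5]. Its rate is therefore optimal within a factor $16$, and (A2) cannot be removed from Theorem 4.1.

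*Proof.* Put $h=k+1$, $m=\lfloor n/(5h^2)\rfloor$ and $m'=n-m$. Then $m\ge n/(10h^2)\ge2$ and $m'-k\ge4h^2m$. Write $x=(v,w)\in\mathbb R^m\times\mathbb R^{m'}$, and let
$$
f(v,w)=D(v,b),\qquad b=\mathbf 1/(2m).
$$
Set $\beta=1/(2h)$, $\delta=\beta/(4h)$ and $\beta_t=\beta-(t-1)\delta$.

We will choose distinct indices $j_1,\dots,j_h$ and sets $\emptyset=Q_0\subset Q_1\subset\dots\subset Q_h\subset\{1,\dots,m\}$. They define the decreasing sequence of polytopes
$$
C_t=\big\{(v,w)\ge0:\ |v|=|w|=\tfrac12,\ \ w_{j_s}+v(Q_s)\ge\beta_s\ \text{ for }s\le t\big\}.
$$
We take $C=C_h$. It contains the point with $v=b$ and $w_{j_s}=\beta$ for all $s$, so $F^\star=0$.

*The answers.* Let the $t$-th query point be $(p,p')\in\mathbb R^m_{++}\times\mathbb R^{m'}_{++}$. The step size is irrelevant, because $g$ is an indicator. Choose $i_t$ maximizing $p_i$, and put $Q_t=Q_{t-1}\cup\{i_t\}$. Choose $j_t$ minimizing $p'_j$ among the indices not yet used. Answer with the $D$-projection $(v,w)$ of the query onto $C_t$.

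We claim that $w_{j_t}\le\delta$. Since $t\le k$, the polytope $C_t$ contains a positive point, so the projection is positive. The optimality conditions give $\alpha,\alpha'>0$ and multipliers $\mu_1,\dots,\mu_t\ge0$ such that
$$
v_i=\alpha p_i\exp\Big(\sum_{s\le t:\,i\in Q_s}\mu_s\Big),\qquad w_j=\alpha'p'_j\exp\Big(\sum_{s\le t:\,j=j_s}\mu_s\Big).
$$
At least $m'-k$ indices satisfy $p'_j\ge p'_{j_t}$. Thus $\alpha'p'_{j_t}\le1/(2(m'-k))$, and
$$
w_{j_t}\le\frac{e^{\mu_t}}{8h^2m}=\frac{\delta e^{\mu_t}}m .
$$
If $\mu_t=0$, the claim follows. Otherwise the $t$-th constraint is active, so $v(Q_t)\le\beta\le1/4$. The coordinates outside $Q_t$ then have total mass at least $1/4$, and each is at most $\alpha p_{i_t}$. Hence $\alpha p_{i_t}\ge1/(4m)$, and
$$
\tfrac14\ge v_{i_t}\ge e^{\mu_t}/(4m).
$$
So $e^{\mu_t}\le m$, which proves the claim.

*Consistency.* The claim gives $v(Q_t)\ge\beta_t-\delta=\beta_{t+1}$. The answer therefore satisfies all later constraints, however they are chosen. It belongs to $C\subset C_t$, so it is also the projection onto $C$.

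*The output.* Given $\hat x=(\hat v,\hat w)$, put $Q_h=Q_k$. Choose an unused index $j_h$ with $\hat w_{j_h}\le1/(m'-k)\le\delta$. Let $x=(v,w)$ satisfy $\|x-\hat x\|_1\le\beta/4$. If $x\notin C$, then $F(x)=+\infty$. Otherwise
$$
V:=v(Q_h)\ge\beta_h-\delta-\beta/4=1/(4h),\qquad b(Q_h)\le h/(2m).
$$
By the log-sum inequality,
$$
f(x)\ge V\log\frac{V}{e\,b(Q_h)}\ge\frac1{4h}\log\frac n{20e\,h^4}\ge\frac{\log n}{8h},
$$
where we used $\sqrt n\ge81h^4$. ∎

We do not claim that (A2) is necessary for each individual $g$. Theorem 4.4 also leaves randomized methods open.

## 5 Applications

### 5.1 Linear Inverse Problems on Base Polytopes

Consider the problem
$$
\min_{x\in C}\ D(Ax,b)+\sum_j\psi_j(x_j)+\beta\|Bx\|_1 .
$$
Here $A\ge0$ has no zero row, $b>0$, the $\psi_j$ are as in Lemma 3.3, and $B$ is the difference operator on a path. The set $C\subset\Sigma^n$ is a polymatroid base polytope. The case $C=\Sigma^n$, $\psi_j=0$ is the first application in [28].

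Assumption (A1) holds with $L$ equal to the largest column sum of $A$, and Lemma 3.3 gives (A2). With $T=B$ and the Euclidean dual entropy, $\|T\|\le\sqrt2$ and we may take $\Omega=n\beta^2/2$. Theorem 4.2 gives $\tilde O(\sqrt{L/\varepsilon}+\beta\sqrt n/\varepsilon)$ oracle calls. The contribution of the data term thus drops from $L/\varepsilon$ to $\sqrt{L/\varepsilon}$, uniformly in $b$, $C$ and the $\psi_j$.

### 5.2 Variational problems with the Wasserstein distance

Let $\rho^0\in\Sigma^m$ be positive, let $c\in\mathbb R^{m\times m}$ be any ground cost, and let $\gamma\ge0$. Put
$$
W_\gamma(\rho,\rho^0)=\min\Big\{\langle c,\pi\rangle+\gamma\sum_{i,j}\pi_{ij}\log\pi_{ij}:\ \pi\ge0,\ \pi\mathbf 1=\rho,\ \pi^{\top}\mathbf 1=\rho^0\Big\}.
$$

**Corollary 5.1.** Let $\mathcal F$ satisfy (H1) and (A1) on $\mathbb R^m_+$ with constant $L$, and let $0<\varepsilon\le L$. An $\varepsilon$-minimizer of $W_\gamma(\cdot,\rho^0)+\mathcal F$ over $\Sigma^m$ can be computed in $\tilde O(\sqrt{L/\varepsilon})$ steps. Each step uses at most one gradient of $\mathcal F$ and $O(m^2)$ operations. The bound is independent of $c$, $\gamma$ and $\rho^0$.

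*Proof.* The function $f(\pi)=\mathcal F(\pi\mathbf 1)$ satisfies (A1) with the same constant. Let $g$ be the objective in the definition of $W_\gamma$, plus the indicator of $\{\pi\ge0,\ \pi^\top\mathbf 1=\rho^0\}$. Then
$$
\operatorname{prox}_{\lambda g}(p)_{ij}=\rho^0_j\,\frac{(p_{ij}e^{-\lambda c_{ij}})^{1/(1+\lambda\gamma)}}{\sum_{i'}(p_{i'j}e^{-\lambda c_{i'j}})^{1/(1+\lambda\gamma)}},
$$
which satisfies (A2). Apply Theorem 4.1 and return the first marginal of its output. ∎

When $\mathcal F$ is a multiple of a relative entropy, this is one step of the scheme of Jordan, Kinderlehrer and Otto [17], or of its entropic version [24]. The choice $\mathcal F=D(A\,\cdot,b)$ gives regression with a Wasserstein prior, and Theorem 4.2 allows an additional total variation term. The model of [28] with a general forward operator inside $W_\gamma$ is not covered.

### 5.3 Linear Fisher Markets

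Buyers $i$ have budgets $B_i>0$ with sum one, and valuations $v_{ij}\ge0$ for goods $j$ in unit supply. Every buyer values some good, and every good is valued by some buyer. Let $n$ be the number of positive valuations.

Bids $b_{ij}$ on these $n$ pairs, with $\sum_jb_{ij}=B_i$, determine prices $P_j=\sum_ib_{ij}$ and utilities $U_i=\sum_jv_{ij}b_{ij}/P_j$. The equilibrium bids are the minimizers of Shmyrev's objective [8, 27],
$$
F(b)=\sum_jP_j\log P_j-\sum_{i,j}b_{ij}\log v_{ij}.
$$
The equilibrium prices $P^\star$ are positive, and $v_{ij}/P_j^\star=U_i^\star/B_i$ whenever $b^\star_{ij}>0$.

**Corollary 5.2.** Let $0<\varepsilon\le1$. In $O(\varepsilon^{-1/2}\log^8(2n/\varepsilon))$ rounds, one can compute bids that exhaust every budget and satisfy
$$
D(P,P^\star)\le\varepsilon,\qquad\sum_iB_i\log U_i\ge\sum_iB_i\log U_i^\star-\varepsilon .
$$
Each round takes $O(n)$ operations. It requires communication only between buyers and the goods they value.

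*Proof.* Take $f=\sum_jP_j\log P_j$, for which $L=1$. Let $g$ be the linear term plus the indicator of the budget constraints. Its $D$-prox has the form displayed in the previous proof, with $\gamma=0$. The gradient requires one sum per good, and the $D$-prox one sum per buyer. All other operations are coordinatewise. Theorem 4.1 gives positive bids with $F(b)-F^\star\le\varepsilon$.

The Bregman divergence of $f$ between $b$ and $b^\star$ is $D(P,P^\star)$. First order optimality therefore gives $D(P,P^\star)\le F(b)-F^\star$. By Jensen's inequality, $\sum_iB_i\log(U_i/B_i)\ge-F(b)$, with equality at equilibrium. This gives the second bound. ∎

For the same guarantee, the bound for proportional response is $O(\varepsilon^{-1}\log n)$ rounds [8]. The accelerated price adjustment of [10] has exponent $1/2$, but its constants depend on the market through bounds on the prices. Corollary 5.2 concerns the number of local rounds. For sequential running time at high accuracy, algorithms for convex network flows [11] are faster.
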